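\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsthm, amsmath, amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{When Homophily Reduces Inequality:\\ Sharp Thresholds for Lorenz Dominance on Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

\cite{Das20} finds that in large stochastic block models, more homophily makes eigenvector and Katz-Bonacich centralities more unequal in the Lorenz order. We determine how far this conclusion extends when group sizes, link probabilities and the change in homophily vary with the population $n$. We assume a fixed number of groups with non-vanishing shares, link probabilities of a common order $d/n$ and bounded away from one, $d\geq\log^6n$, and a discount factor bounded away from its critical value. For independently drawn networks, we give a closed-form condition that is necessary and sufficient for the conclusion. The conclusion can even be reversed. In dense networks with equal groups, any fixed rise in homophily that preserves expected degrees makes centralities more \emph{equal} in the Lorenz order, with high probability. For fixed changes that reduce the role of luck there are two sharp thresholds. The reversal ends when group shares differ by order $d^{-1/2}$, the original conclusion begins at order $\sqrt{\log n/d}$, and between the two the Lorenz curves cross.

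\newpage

\section{Introduction}

In linear models of peer effects, an agent's outcome is her centrality in a social network (\citealp{BCZ06}; \citealp{CPZ09}). A school that can influence who meets whom may therefore want to know whether a more segregated network leads to more unequal achievement. The main application in \cite{Das20} answers this question. Agents belong to groups, and they link with probability $p_s$ within groups and $p_d$ across groups. Propositions 1(i) and 2 of that paper state that raising $p_s$ or lowering $p_d$ makes eigenvector and Katz-Bonacich centralities more unequal in the Lorenz order, with probability approaching one. Link probabilities and group shares are held fixed as the population grows, and the proofs replace the realized network by its matrix of link probabilities.

This replacement keeps one source of inequality, which is that some agents belong to larger groups. It discards another, which is that some agents are lucky in the links they form. Homophily strengthens the first source but can weaken the second. Think of a school with two classes of the same size. If friendships are decided by fair coin tosses, some students will have more friends than others. If each student instead befriends almost all of her classmates and few others, everyone has almost the same number of friends.

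We show exactly when each force prevails. Our results allow any fixed number of groups with non-vanishing shares. Link probabilities must be of a common order $d/n$ and bounded away from one, with $d\geq\log^6n$, and the Katz-Bonacich discount factor must stay away from its critical value. Within these bounds all parameters may depend on $n$.

The main result, Theorem~\ref{iff}, is a single closed-form condition. When it holds, the more homophilous network is more unequal with high probability, however the two networks are coupled. When it fails, that conclusion fails for independently drawn networks. Lorenz dominance is a list of $n-1$ inequalities, but the condition comes from just two of them, which concern the most and the least central agent. It confirms Dasaratha's propositions for a fixed strict change and fixed shares that are not all equal. It also extends them to sparse networks and to relative changes in link probabilities much larger than $1/\sqrt{d\log n}$, and for independent draws this rate is optimal.

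Theorem~\ref{phases} describes what happens instead when groups have similar sizes. Take a fixed rise in homophily that reduces the role of luck. In dense networks, this includes every rise that preserves expected degrees. As the groups become less balanced, the comparison passes through three phases:
\begin{enumerate}
\item Up to a sharp threshold of order $d^{-1/2}$ in the difference between group shares, the more homophilous network is more equal in the Lorenz order.
\item From there to a sharp threshold of order $\sqrt{\log n/d}$, the Lorenz curves cross. The least central agents gain from segregation, and we find how many ranks this gain covers.
\item Beyond the second threshold, the more homophilous network is more unequal.
\end{enumerate}
The first phase is a counterexample to the two propositions as stated, since they allow three or more groups of equal size. The effects in this phase vanish as $d$ grows, but the phase is not confined to exactly equal groups. Consider the link probabilities in Dasaratha's school example, with students assigned to two groups by fair coin tosses. For eigenvector centrality, lowering $p_s$ from $50\%$ to $45\%$ makes the school more equal with probability tending to zero. It makes the school more unequal with probability tending to about $0.86$.

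Section~\ref{model} gives the model. Section~\ref{curves} approximates the Lorenz curve of a random network at every rank, and Section~\ref{ineq} uses this to prove the results on homophily. Section~\ref{conc} concludes. Proofs are in the Appendix.

\subsection{Related Literature}

One literature shows that centralities in random networks are close to deterministic limits (\citealp{Das20}; \citealp{APSS20}; \citealp{PO23}). \cite{Cai22} studies how the remaining error affects regressions on centrality. A first-order limit can rank two networks only when the limiting Lorenz curves are strictly ordered. In the cases that determine our thresholds, the limiting curves coincide.

A second literature studies the fluctuations themselves. \cite{Ath16} obtain normal mixtures as limits of eigenvector entries, and \cite{AFWZ20} show that eigenvectors are entrywise close to linear functions of the adjacency matrix. The first step of our proof is an expansion of this known type. We derive it by power iteration, an idea used by \cite{Mit09}. Our treatment of extreme ranks follows the moment method used for degree sequences by \cite{Bol81}. More recently, \cite{BCH26} study the friendship paradox for eigenvector centrality in graphon models. These papers describe a single network and do not rank two networks by inequality.

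The mechanism behind the reversal goes back to \cite{Hoe56}, who showed that among sums of independent trials with a given mean, equal success probabilities give the most dispersion. That tails can obstruct dominance comparisons is familiar from the econometrics of inequality \citep{DD13}. Finally, \cite{Kar18} and \cite{BHHL26} study how minorities are ranked in preferential attachment models with several types. To our knowledge, neither a necessary and sufficient condition for Dasaratha's comparison nor its reversal has been given before.

\section{Model}\label{model}

\subsection{Random Networks}

There are $n$ agents in $m\geq2$ groups, where $m$ is fixed. Group $l$ has $s_ln$ members, and $s_1\leq\dots\leq s_m$. An agent in group $l$ and an agent in group $j$ are linked with probability $p_{lj}=p_{jl}$, independently across pairs. Self-links are allowed, as in \cite{Das20}. We write $A$ for the adjacency matrix and $\bar A$ for its expectation, and $\lambda_1$ and $\overline\lambda_1$ for their largest eigenvalues. Shares and probabilities may depend on $n$. An event holds \emph{with high probability} if its probability tends to one.

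\subsection{Centrality Measures}

Eigenvector centrality $\mathbf v(A)$ is the non-negative unit eigenvector with eigenvalue $\lambda_1$. Katz-Bonacich centrality with discount factor $\phi=\phi(n)>0$ is $\mathbf c(A,\phi)=\sum_{t\geq0}\phi^tA^t\mathbf 1$. All theorems apply to either measure. The vector $\x$ of \textbf{relative centralities} is the chosen measure rescaled to have mean one.

\begin{defin}
A sequence of block models is \textbf{admissible} if there are a constant $\kappa>0$ and numbers $d=d(n)\in[\log^6n,n]$ such that
$$s_1\geq\kappa\qquad\text{and}\qquad \kappa d/n\leq p_{lj}\leq\min(d/n,\,1-\kappa)\quad\text{for all }l,j.$$
For Katz-Bonacich centrality we also require $\phi\overline\lambda_1\leq1-\kappa$.
\end{defin}

Expected degrees are then of order $d$, and fixed link probabilities in $(0,1)$ correspond to $d=n$. The proof of Theorem~\ref{approx} shows that $\x$ is well defined with high probability. Any convention may be used otherwise.

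\subsection{Lorenz Dominance}

For vectors with mean one, $\x$ \textbf{Lorenz dominates} $\x'$ if for every $k$ the $k$ smallest entries of $\x$ sum to at least as much as the $k$ smallest entries of $\x'$. We write $\x\succeq\x'$, so the vector on the left is the more equal one.

It is convenient to work with tail averages. For a random variable $X$ on an atomless probability space, the mean of its top fraction $u$ is
\begin{equation}\label{Tdef}
T_u(X)=\max_{\Prob(S)=u}\E[X\mid S]=\min_t\left\{t+\frac{\E(X-t)_+}{u}\right\}.
\end{equation}
The minimum is attained at the upper $u$-quantile. We identify a vector with its empirical distribution, so $T_{k/n}(\x)$ is the mean of the $k$ largest entries. Then $\x\succeq\x'$ if and only if
\begin{equation}\label{lorenz}
T_{k/n}(\x)\leq T_{k/n}(\x')\quad\text{and}\quad T_{k/n}(-\x)\leq T_{k/n}(-\x')\qquad\text{for }1\leq k\leq n/2.
\end{equation}

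\section{Lorenz Curves on Random Networks}\label{curves}

This section reduces the tail averages in (\ref{lorenz}) to a deterministic calculation. Let $\mu_l$ be the relative centrality of group $l$ in the weighted network $\bar A$. Set $\alpha=1/\overline\lambda_1$ for eigenvector centrality and $\alpha=\phi$ for Katz-Bonacich centrality, and define
$$\sigma_l^2=\alpha^2n\sum_{j=1}^ms_jp_{lj}(1-p_{lj})\mu_j^2.$$
Let $G$ be standard normal, and let $J$ be an independent group with $\Prob(J=l)=s_l$. Our approximation to the relative centrality of a random agent is
$$X=\mu_J+\sigma_JG.$$
Define $z_u$ by $\Prob(G>z_u)=u$, and put $L=z_{1/n}$. Then $L\sim\sqrt{2\log n}$.

\begin{thrm}\label{approx}
Consider an admissible sequence and let $\eta>0$. There is a constant $C$ such that for $n$ large, with probability at least $1-\eta$,
$$\left|T_{k/n}(\pm\x)-T_{k/n}(\pm X)\right|\leq C\sigma_1\,\frac{1+z_{k/n}}{L^2}$$
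for both signs and all $1\leq k\leq n/2$.
\end{thrm}

The useful feature is that one bound covers all ranks. At $k=1$ the error has order $\sigma_1/L$, which is the size of the fluctuations of the largest of $n$ independent normal variables. This accuracy is what allows a sufficient condition for dominance to be necessary as well.

\section{Homophily and Inequality}\label{ineq}

From now on there are two link probabilities, $p_{ll}=p_s$ and $p_{lj}=p_d$ for $l\neq j$.

\begin{defin}
A \textbf{rise in homophily} is a pair of admissible sequences $A$ and $A'$ with the same groups, the same $d$ and the same $\phi$, such that $p_s'\geq p_s\geq p_d\geq p_d'$.
\end{defin}

Primes denote quantities belonging to $A'$. The conclusion of Dasaratha's propositions is that $\x\succeq\x'$ with high probability.

\subsection{A Necessary and Sufficient Condition}

Each network will be summarized by two numbers. Let
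\begin{equation}\label{Vdef}
\bar p=\frac{p_s+(m-1)p_d}{m},\qquad V=\bar p(1-\bar p)-\frac{m-1}{m^2}(p_s-p_d)^2.
\end{equation}
With equal groups, an agent's degree has mean $n\bar p$ and variance $nV$. Define
\begin{align*}
\tau&=\frac{p_s}{p_d}-1, & \sigma&=\frac{1}{\bar p}\sqrt{\frac Vn} &&\text{for eigenvector centrality,}\\
\tau&=\frac{\phi n(p_s-p_d)}{1-\phi n(p_s-p_d)/m}, & \sigma&=\phi\sqrt{nV} &&\text{for Katz-Bonacich centrality.}
\end{align*}
Near equal shares, $\mu_l\approx1+\tau(s_l-1/m)$ and $\sigma_l\approx\sigma$. So $\tau$ is the return to group size and $\sigma$ is the role of luck. A rise in homophily has $\tau'\geq\tau$, while $\sigma$ can move either way. We measure the imbalance between groups by
$$b=\min\left(s_m-\frac1m,\ \frac1m-s_1\right),$$
and define
$$K=\frac L\sigma\Big[(\tau'-\tau)\,b-(\sigma-\sigma')\,L\Big].$$

\begin{thrm}\label{iff}
Consider a rise in homophily.

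(i) If $K\to\infty$, then $\Prob(\x\succeq\x')\to1$ for every joint distribution of $A$ and $A'$.

(ii) If $K\to-\infty$, then $\Prob(\x\succeq\x')\to0$ for every joint distribution of $A$ and $A'$.

(iii) If $A$ and $A'$ are independent, then $\Prob(\x\succeq\x')\to1$ if and only if $K\to\infty$.
\end{thrm}

Although $\tau$ and $\sigma$ are computed at equal shares, the theorem does not require the shares to be close to equal.

To interpret $K$, note that the highest relative centrality is close to $\mu_m+\sigma_mL$ and the lowest is close to $\mu_1-\sigma_1L$. Dominance requires both to move outward. The first term in brackets is the outward movement due to group size, and the second is the inward movement due to reduced luck. The net movement must exceed the random fluctuations of the extremes, which have order $\sigma/L$. This explains why the condition is necessary. Most of the proof goes to showing that once the extremes move outward, the inequalities at all other ranks follow.

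The theorem shows that Dasaratha's conclusion holds for all admissible group sizes if $\liminf\sigma'/\sigma>1$. It also tells us how small a rise in homophily can be. Let
$$\epsilon=\frac nd\left[(p_s'-p_s)+(p_d-p_d')\right]$$
be the relative size of the change.

\begin{corollary}\label{small}
Consider a rise in homophily with $A$ and $A'$ independent and $\liminf b>0$. Then $\x\succeq\x'$ with high probability if and only if $\epsilon\sqrt{d\log n}\to\infty$.
\end{corollary}

We have not optimized the exponent in the assumption $d\geq\log^6n$. The next example shows that the theorem fails for degrees of order $\log n$.

\begin{example}\label{sparse}
Take eigenvector centrality and two groups with $s_1=1/4$. Let $p_s=p_d=p_d'=(\log n)/(2n)$ and $p_s'=8(\log n)/n$. Then $(\tau'-\tau)b=15/4$ and $\sigma L\to2$, so $K\to\infty$. But by the connectivity threshold for random graphs, with high probability $A$ has an isolated agent and $A'$ is connected. The lowest centrality is then zero in $A$ and positive in $A'$, so $\x\not\succeq\x'$.
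\end{example}

\subsection{Reversals}

We now consider a change of fixed relative size that reduces the role of luck, and we vary the imbalance between groups.

\begin{thrm}\label{phases}
Consider a rise in homophily, with any joint distribution of $A$ and $A'$. Suppose that $(\tau,\tau',\sqrt d\,\sigma,\sqrt d\,\sigma')\to(\tau_*,\tau_*',\sigma_*,\sigma_*')$, where $\tau_*<\tau_*'$ and $\sigma_*>\sigma_*'$. Let $\gamma=(\sigma_*-\sigma_*')/(\tau_*'-\tau_*)$.

(i) For each non-zero $y\in\mathbb R^m$ with entries summing to zero, there is $h^*\in(0,\infty)$ with the following property. If $\sqrt d\,(s_l-1/m)\to hy_l$ for all $l$, then
$$\Prob(\x'\succeq\x)\to\begin{cases}1&\text{if }0\leq h<h^*,\\0&\text{if }h>h^*.\end{cases}$$
This probability also tends to zero if $b\sqrt d\to\infty$. With two groups and $y=(-1,1)$, the threshold $h^*$ is the unique positive solution of
\begin{equation}\label{hstar}
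\E|\tau_*h+\sigma_*G|=\E|\tau_*'h+\sigma_*'G|.
\end{equation}

(ii) If $b\sqrt{d/(2\log n)}\to B\in[0,\infty]$, then
$$\Prob(\x\succeq\x')\to\begin{cases}0&\text{if }B<\gamma,\\1&\text{if }B>\gamma.\end{cases}$$

(iii) Suppose $(1/m-s_1)\sqrt{d/(2\log n)}\to\xi\gamma$ with $0<\xi<1$, and let $\eta>0$. With high probability, the $k$ least central agents hold a larger share of total centrality in $A'$ than in $A$ for all $k\leq n^{1-\xi^2-\eta}$, and a smaller share for all $n^{1-\xi^2+\eta}\leq k\leq n/2$.
\end{thrm}

The two thresholds have different orders because they are set by different agents. With two groups, equation (\ref{hstar}) says that the reversal ends when the bottom half of the population starts to lose from homophily. The original conclusion begins only when the very least central agent starts to lose. Her bad luck is about $\sqrt{2\log n}$ standard deviations, so a reduction in luck is worth much more to her.

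By (\ref{Vdef}), widening the gap $p_s-p_d$ at a fixed $\bar p$ lowers $V$. It therefore lowers $\sigma$ for both centrality measures, and part (i) with $h=0$ gives the following result.

\begin{corollary}\label{equal}
Fix probabilities $1>p_s'>p_s\geq p_d>p_d'>0$ with $\bar p'=\bar p$, and suppose group sizes differ by $o(\sqrt n)$. For Katz-Bonacich centrality, let $n\phi$ be a constant in $(0,1/\bar p)$. Then with high probability $\x'\succeq\x$ and $\x\not\succeq\x'$.
\end{corollary}

\cite{Das20} assumes unequal shares when there are two groups, but not when there are more. The corollary shows that his Propositions 1(i) and 2 must also exclude the case of three or more equal groups. In that case both expected networks are perfectly equal, so they are weakly ranked, but a weak ranking need not carry over to the realized networks.

\begin{example}
Take eigenvector centrality and two groups, with $p_d=p_d'=0.25$, $p_s=0.45$ and $p_s'=0.5$. These are probabilities from the school example in \cite{Das20}. With $d=n$ we have $\tau_*=0.8$, $\tau_*'=1$, $\sigma_*\approx1.332$ and $\sigma_*'\approx1.247$. So $\gamma\approx0.43$, and solving (\ref{hstar}) numerically gives $h^*\approx0.746$. The more segregated school is more equal if the majority exceeds $n/2$ by less than about $0.746\sqrt n$ students. It is more unequal only once the excess passes about $0.43\sqrt{2n\log n}$.

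Now assign students to groups by fair coin tosses. Then $2b\sqrt n$ converges in distribution to $|G|$. Conditioning on the group sizes gives $\Prob(\x\succeq\x')\to0$ and $\Prob(\x'\succeq\x)\to\Prob(|G|<2h^*)\approx0.86$.
\end{example}

\section{Conclusion}\label{conc}

In admissible block models, homophily raises the return to belonging to a large group but may reduce the role of luck. For independently drawn networks, it increases inequality in the Lorenz order with high probability exactly when $K\to\infty$. When groups are nearly equal it can have the opposite effect, which centralities computed from link probabilities do not reveal.

We leave open the case of degrees between $\log n$ and $\log^6n$, and the case of a growing number of groups. We have also not characterized dominance when $K$ stays bounded and the networks are dependent, as when a policy rewires a few links of an existing network.

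\appendix
\section{Proofs}

Throughout, $n$ is large, and $c$ and $C$ are positive constants that do not depend on $n$ or on the rank and may change from line to line. We write $a\asymp a'$ if $ca'\leq a\leq Ca'$. Let $\psi$ be the normal density and $\Psi(t)=\Prob(G>t)$. For $t\geq-1$, the hazard rate $\psi(t)/\Psi(t)$ is at least $t$ and is of order $1+|t|$. For $u\in[1/n,1/2]$ we abbreviate $z=z_u\in[0,L]$ and $\ell=1+z$. We use the standard bounds
\begin{equation}\label{normal}
\psi(z)\asymp u\ell,\qquad\E(G-z)_+\leq Cu/\ell,\qquad T_u(|G|)\leq C\ell.
\end{equation}
Note that $\sqrt d\geq cL^6$, and that (\ref{Tdef}) gives $|T_u(Z)-T_u(Z')|\leq T_u(|Z-Z'|)$.

\begin{proof}[Proof of Theorem~\ref{approx}]
We linearize the centralities, count the agents above each level, and convert the counts into tail averages.

\emph{Step 1: linearization.} Let $W=A-\bar A$, and let $\bmu\in\mathbb R^n$ assign $\mu_l$ to each agent in group $l$. Admissibility gives $\kappa d\leq\overline\lambda_1\leq d$. The entries of $\bar A$ are within a factor $1/\kappa$ of each other, so the equations defining centrality give $\kappa\leq\mu_l\leq1/\kappa$. Hence $\alpha\leq C/d$ and $\sigma_l\asymp\alpha\sqrt d$. We claim that with high probability
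\begin{equation}\label{linear}
\|\x-\w\|_\infty\leq C\sigma_1/L^2,\qquad\text{where }\w=\bmu+\alpha W\bmu.
\end{equation}

By Bernstein's inequality and a union bound, with high probability all degrees are at most $2d$ and
$$\|W\bmu\|_\infty\leq C\sqrt{d\log n},\qquad|\mathbf 1^\top W\bmu|\leq C\sqrt{nd\log n},\qquad\|\bar AW\bmu\|_\infty\leq Cd\sqrt{\log n}.$$
The last bound holds because each entry of $\bar AW\bmu$ is a linear form in the links with coefficients $O(d/n)$ and variance $O(d^3/n)$. Next,
$$(W^2\bmu)_i=\sum_{j\neq i}W_{ij}\Big(\sum_{k\neq i}W_{jk}\bmu_k\Big)+\bmu_i\sum_{j\neq i}W_{ij}^2+W_{ii}(W\bmu)_i.$$
The last two terms are $O(d)$. The inner sums are $O(\sqrt{d\log n})$ and independent of row $i$. Bernstein's inequality conditional on these sums bounds the first term by $Cd\log n$ for all $i$. Thus with high probability
\begin{equation}\label{AW}
\|AW\bmu\|_\infty\leq Cd\log n.
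\end{equation}
The entries of $\w$ are $\asymp1$ and their mean is $1+O(\sigma_1/L^2)$. So it suffices to show that some multiple of the centrality vector is within $C\sigma_1/L^2$ of $\w$ in every entry.

Consider Katz-Bonacich centrality. The entries of $\bar{\mathbf v}=\mathbf v(\bar A)$ are within a constant factor of each other, and Bernstein's inequality gives $\phi A\bar{\mathbf v}\leq(1-\kappa/2)\bar{\mathbf v}$ entrywise with high probability. Therefore $\sum_t\phi^tA^t=(I-\phi A)^{-1}$ converges and has bounded row sums. The identity $\mathbf c(A,\phi)-\mathbf c(\bar A,\phi)=\phi(I-\phi A)^{-1}W\mathbf c(\bar A,\phi)$ shows that $\mathbf c(A,\phi)$ is proportional to
$$\w+\phi^2(I-\phi A)^{-1}AW\bmu.$$
By (\ref{AW}), the second term has entries of size at most $C\phi^2d\log n\leq C\sigma_1\log n/\sqrt d$, which is enough.

Consider eigenvector centrality. Now $\w=A\bmu/\overline\lambda_1$, so $A\w=\overline\lambda_1\w+AW\bmu/\overline\lambda_1$. By (\ref{AW}), every ratio $(A\w)_i/\w_i$ equals $\overline\lambda_1(1+O(\log n/d))$. Since $A$ is non-negative, $\lambda_1$ lies between the smallest and largest of these ratios. Iterating gives, entrywise,
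$$(1-C\log n/d)^t\,\w\leq(A/\lambda_1)^t\w\leq(1+C\log n/d)^t\,\w.$$
The non-zero eigenvalues of $\bar A/d$ are those of an $m\times m$ matrix with entries in $[\kappa^2,1]$. By the Perron-Frobenius theorem and compactness, all but the first have modulus at most $(1-c)\overline\lambda_1/d$. With high probability $\|W\|_2\leq C\sqrt{d\log n}$ \citep{CR11}, so $A$ has such a gap as well. For $t$ a large constant times $\log n$, the vector $(A/\lambda_1)^t\w$ is therefore within $n^{-2}$ of a multiple of $\mathbf v(A)$. It is also entrywise within $C\log^2n/d\leq C\sigma_1/L^2$ of $\w$. This proves (\ref{linear}).

\emph{Step 2: counts.} For $i$ in group $l$, write $\w_i=\mu_l+\sigma_lY_i$. Then $Y_i$ has variance one and is a sum of independent centered terms bounded by $C/\sqrt d$. We use Cram\'er's theorem for bounded summands (\citealp{Fel43}, with the Berry-Esseen theorem for $|t|\leq1$). It says that a sum $Y$ of independent centered terms, with total variance one and each term bounded by a small number $\rho$, satisfies $\Prob(Y>t)=\Psi(t)(1+O(\rho(1+|t|^3)))$ for $-1\leq t\leq\rho^{-1/3}$. Thus
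\begin{equation}\label{cramer}
\Prob(Y_i>t)=\Psi(t)\left(1+O(L^3/\sqrt d)\right)\qquad\text{for }-1\leq t\leq L+2.
\end{equation}

Fix a group $l$, and for $0\leq t\leq L+1$ let $N(t)$ be the number of its members with $Y_i>t$. For $i\neq j$, the variables $Y_i$ and $Y_j$ are independent given $A_{ij}$. Changing $A_{ij}$ moves $Y_i$ by at most $C/\sqrt d$, so by (\ref{cramer}) it changes the conditional probability of $Y_i>t$ by at most $C\Psi(t)L^3/\sqrt d$. Since $A_{ij}$ has variance at most $d/n$, the events $Y_i>t$ and $Y_j>t$ have covariance at most $C\Psi(t)^2L^6/n$. Hence
\begin{equation}\label{moments}
\E N(t)=s_ln\Psi(t)\left(1+O(L^{-3})\right),\qquad\frac{\operatorname{Var}N(t)}{(\E N(t))^2}\leq\frac1{\E N(t)}+\frac{CL^6}n.
\end{equation}
Fix a large integer $M$. We apply (\ref{moments}) at three sets of levels.
\begin{enumerate}
\item At the multiples of $L^{-2}$ in $[0,L-1]$ we have $\E N(t)\geq ce^L$. There are $O(L^3)$ such levels. By Chebyshev's inequality, with high probability $N(t)=s_ln\Psi(t)(1+O(L^{-2}))$ at all of them.
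\item At $t=L-j/L$, for integers $M\leq j\leq L$, we have $\E N(t)\geq ce^{j/2}$. By Chebyshev's inequality, all of these counts are within a factor two of their means, except with probability $Ce^{-M/2}+o(1)$.
\item By Markov's inequality, $N(L+M/L)=0$ except with probability $Ce^{-M}$.
\end{enumerate}
The same statements hold for the variables $-Y_i$. Choose $M$ so that all of them, for all groups, hold together with (\ref{linear}) with probability at least $1-\eta$. We work on this event and let constants depend on $M$.

\emph{Step 3: tail averages.} Let $Q_l$ be a non-decreasing function such that $Q_l(G)$ has the empirical distribution of the $Y_i$ in group $l$. Define $\zeta(t)$ by $N(t)=s_ln\Psi(\zeta(t))$. Then $Q_l(g)\leq t$ for $g<\zeta(t)$ and $Q_l(g)>t$ for $g>\zeta(t)$. By the bound on the hazard rate, $\zeta(t)=t+O(L^{-2})$ at the first set of levels and $\zeta(t)=t+O(1/L)$ at the second. Also $Q_l\leq L+M/L$. Using monotonicity between consecutive levels, and the same facts for negative levels, we obtain
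$$|Q_l(g)-g|\leq C\,\frac{1+|g|}{L^2}+(|g|-L)_+\qquad\text{for all }g.$$
The empirical distribution of $\w$ is that of $\mu_J+\sigma_JQ_J(G)$. So for $u\in[1/n,1/2]$, (\ref{linear}) and (\ref{normal}) give
$$|T_u(\pm\x)-T_u(\pm X)|\leq C\sigma_1\left(\frac\ell{L^2}+\frac1{unL}\right).$$
Finally $u\ell\asymp\psi(z)\geq\psi(L)\asymp L/n$, so the second term is at most a constant times the first.
\end{proof}

For the remaining proofs, fix a rise in homophily and put
$$\beta=s_m-s_1,\qquad\delta=\epsilon\beta\sqrt d.$$
Note that $\epsilon\leq2$ and $\beta/m\leq b\leq\beta$. The next lemma shows that $\delta$ is the size of the change in the group means, in units of $\sigma$.

\begin{lemma}\label{params}
(a) We have $\sigma'\asymp\sigma\asymp\sigma_l$, $\ \sigma_l=\sigma(1+O(\beta))$ and $\mu_l=1+\tau(s_l-1/m)+O(\beta^2)$. For $j<l$,
$$0\leq\mu_l-\mu_j\leq C\sigma\beta\sqrt d\qquad\text{and}\qquad|\sigma_l-\sigma_j|\leq C(\mu_l-\mu_j)/\sqrt d.$$
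The same statements hold for $A'$.

(b) For $1\leq k<m$, we have $\sum_{l>k}s_l(\mu_l'-\mu_l)\asymp(\tau'-\tau)b\asymp\sigma\delta$.

(c) We have $|\sigma'-\sigma|\leq C\sigma\epsilon$, and
$$\sigma_l'-\sigma_l=\sigma'-\sigma+O(\sigma\epsilon\beta),\qquad\mu_l'-\mu_l=(\tau'-\tau)(s_l-1/m)+O(\sigma\delta\beta).$$
\end{lemma}

\begin{proof}
Let $f=1$ for eigenvector centrality and $f=\phi d\leq1/\kappa$ for Katz-Bonacich centrality. Then $\alpha\asymp f/d$, and $\sigma$, $\sigma'$, $\sigma_l$ and $\sigma_l'$ all have order $f/\sqrt d$. Let $\theta=\alpha n(p_s-p_d)\leq Cf$.

The equations defining centrality say that $(1-\theta s_l)\mu_l$ does not depend on $l$. For eigenvector centrality its value is $np_d/\overline\lambda_1\geq\kappa$. For Katz-Bonacich centrality, $\theta s_l\leq\phi\overline\lambda_1\leq1-\kappa$. In both cases $1-\theta s_l\geq\kappa^2$, and
\begin{equation}\label{mu}
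\mu_l-\mu_j=\frac{\theta\mu_l(s_l-s_j)}{1-\theta s_j},\qquad\mu_l-1=\theta\mu_l\sum_js_j\frac{s_l-s_j}{1-\theta s_j}.
\end{equation}
Also $\sigma_l^2-\sigma_j^2=\alpha\theta(1-p_s-p_d)(s_l\mu_l^2-s_j\mu_j^2)$, which is $O(\alpha\theta|s_l-s_j|)$. These formulas give the displayed inequalities in (a).

We next prove (b). For Katz-Bonacich centrality, $\theta'-\theta=f\epsilon$. For eigenvector centrality, $\sum_ls_l\mu_l=1$ implies
$$\sum_l\frac{\theta s_l}{1-\theta s_l}=\frac{p_s}{p_d}-1,$$
so $\theta'-\theta\asymp p_s'/p_d'-p_s/p_d\asymp\epsilon$. In both cases $\theta'-\theta\asymp\tau'-\tau\asymp f\epsilon$. Since both sets of relative centralities have mean one,
$$\sum_{l>k}s_l(\mu_l'-\mu_l)=\sum_{j\leq k<l}s_js_l(\mu_l'\mu_j-\mu_l\mu_j')\asymp(\theta'-\theta)\sum_{j\leq k<l}(s_l-s_j)\asymp f\epsilon\beta\asymp\sigma\delta.$$

For the remaining claims, let $P=(np_s/d,np_d/d)$. Regard $\sqrt d\,\sigma_l/f$ and $(\mu_l-1)/f$ as functions of $(P,s,d/n,f)$. Consider the compact set on which the shares and probabilities satisfy the admissibility bounds, $0\leq d/n\leq1$, $0\leq f\leq1/\kappa$ and $1-\theta s_l\geq\kappa^2$. Both functions are smooth on this set. This follows from (\ref{mu}), because $\theta/f$ is smooth and $\overline\lambda_1/d$ is a simple eigenvalue of a positive $m\times m$ matrix. We stay in the set when $P$ moves along the segment to $P'$ and $s$ moves along the segment to equal shares.

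At equal shares $\sigma_l=\sigma$ and $\mu_l=1$, and by (\ref{mu}) the linear term of $\mu_l$ in $s$ is $\tau(s_l-1/m)$. By Taylor's theorem in $s$, the function $\sqrt d\,(\sigma_l-\sigma)/f$ and its gradient in $P$ are $O(\beta)$. Likewise $(\mu_l-1-\tau(s_l-1/m))/f$ and its gradient in $P$ are $O(\beta^2)$. This completes (a). The gradient of $\sqrt d\,\sigma/f$ in $P$ is bounded. Integrating the three gradients from $P$ to $P'$, a distance of at most $\epsilon$, gives (c).
\end{proof}

We now compare the two normal mixtures. Define
$$D^\pm(u)=\frac{T_u(\pm X')-T_u(\pm X)}\sigma.$$
By Theorem~\ref{approx},
\begin{equation}\label{transfer}
\frac{T_u(\pm\x')-T_u(\pm\x)}\sigma=D^\pm(u)+O_{\Prob}(1)\,\frac\ell{L^2}\qquad\text{uniformly over }u=k/n\leq1/2,
\end{equation}
where $O_{\Prob}(1)$ is bounded in probability. This holds for any joint distribution of $A$ and $A'$. Also define
$$a^+=\frac{\mu_m'-\mu_m}\sigma,\quad\nu^+=\frac{\sigma_m-\sigma_m'}\sigma,\quad a^-=\frac{\mu_1-\mu_1'}\sigma,\quad\nu^-=\frac{\sigma_1-\sigma_1'}\sigma,$$
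and let $K^\pm=L(a^\pm-\nu^\pm L)$. Lemma~\ref{params} gives $a^\pm\asymp\delta$ and $|\nu^\pm|\leq C\epsilon$.

\begin{lemma}\label{mixtures}
The following hold for either sign.

(a) For $1/n\leq u\leq\kappa/2$,
$$T_u(X)=\mu_m+\sigma_mz+O(\sigma/\ell),\qquad T_u(-X)=-\mu_1+\sigma_1z+O(\sigma/\ell),$$
and likewise for $X'$. Hence $D^\pm(u)=a^\pm-\nu^\pm z+O(1/\ell)$.

(b) For $1/n\leq u\leq1/2$,
$$D^\pm(u)\geq c\,\delta\min(1,\delta\ell)-C\ell\left(\max(\nu^\pm,0)+\delta/\sqrt d\right).$$

(c) If $K^\pm\to\infty$, then $L^2D^\pm(u)/\ell\to\infty$ uniformly over $1/n\leq u\leq1/2$.
\end{lemma}

\begin{proof}
We treat the upper tail and drop the superscript. The lower tail is identical after negating the means and reversing the order of the groups. By Lemma~\ref{params}(a),
\begin{equation}\label{monotone}
\mu_l+\sigma_lg\ \text{ is non-decreasing in }l\text{ whenever }|g|\leq2L.
\end{equation}

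(a) Take $S=\{J=m,\ G>z_{u/s_m}\}$ in (\ref{Tdef}). This gives $T_u(X)\geq\mu_m+\sigma_mz_{u/s_m}$, and the bound on the hazard rate gives $z_{u/s_m}\geq z-C/\ell$. For the upper bound take $t=\mu_m+\sigma_mz$ in (\ref{Tdef}). By (\ref{monotone}) we have $(X-t)_+\leq\sigma_J(G-z)_+$, so (\ref{normal}) gives $T_u(X)\leq t+C\sigma/\ell$.

(b) Build $X$ and $X'$ from the same $J$ and $G$. For $r\in[0,1]$ let
$$X_r=(1-r)X+rX'=\mu_J^r+\sigma_J^rG.$$
The displayed inequalities of Lemma~\ref{params}(a), and hence (\ref{monotone}), also hold for $\mu^r$ and $\sigma^r$. Let $S_r=\{X_r>t\}$, with $t$ chosen so that $\Prob(S_r)=u$. By (\ref{Tdef}), $T_u(X_r)$ is convex in $r$ with subgradient $\E[X'-X\mid S_r]$. Therefore
$$D(u)=\frac1\sigma\int_0^1\E[X'-X\mid S_r]\,\mathrm dr.$$

Fix $r$, and put $g_l=(t-\mu_l^r)/\sigma_l^r$ and $q_l=\Psi(g_l)$. Then $\sum_ls_lq_l=\Psi(z)$, so some $g_l$ is at most $z$ and some $g_l$ is at least $z$. By (\ref{monotone}) at $g=z$, it follows that $g_m\leq z\leq g_1$. We have
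$$\E[X'-X\mid S_r]=\frac1u\sum_ls_l(\mu_l'-\mu_l)q_l+\frac1u\sum_ls_l(\sigma_l'-\sigma_l)\psi(g_l).$$

Summing by parts, the first sum equals $\sum_{k<m}(q_{k+1}-q_k)\sum_{l>k}s_l(\mu_l'-\mu_l)$. If $g_k<g_{k+1}$, then by (\ref{monotone}) the interval $(g_k,g_{k+1})$ is disjoint from $[-2L,2L]$. So $q_{k+1}-q_k\geq-\Psi(2L)\geq-n^{-3}$ for each $k$. By Lemma~\ref{params}(b), the first sum is at least $c\sigma\delta(q_m-q_1)-C\sigma\delta n^{-3}$.

In the second sum, Lemma~\ref{params}(c) gives $(\sigma_l'-\sigma_l)/\sigma=-\nu+O(\delta/\sqrt d)$. Also $u^{-1}\sum_ls_l\psi(g_l)=\E[G\mid S_r]$, which lies in $[0,C\ell]$. Combining the two sums,
\begin{equation}\label{derivative}
\frac{\E[X'-X\mid S_r]}\sigma\geq c\,\delta\,\frac{q_m-q_1}u-\nu\,\E[G\mid S_r]-\frac{C\delta\ell}{\sqrt d}.
\end{equation}

It remains to bound $q_m-q_1$ from below. We have
$$\mu_m^r-\mu_1^r=\sigma_1^r(g_1-z)+\sigma_m^r(z-g_m)+(\sigma_1^r-\sigma_m^r)z.$$
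The left side is at least $r\sigma(a^++a^-)\geq cr\sigma\delta$. By Lemma~\ref{params}(a), the last term is at most half of the left side. So $g_1-g_m\geq cr\delta$. The interval $[g_m,g_1]$ contains $z$, and $\psi\geq cu\ell$ within distance $1/\ell$ of $z$. Thus $q_m-q_1\geq cu\min(1,r\delta\ell)$. Integrating (\ref{derivative}) over $r$ proves (b).

(c) By passing to subsequences, we may assume that $\delta L$ either tends to infinity or is bounded.

Suppose $\delta L\to\infty$. Since $K^+>0$, we have $\nu\leq a/L\leq C\delta/L$. Part (b) then gives
$$\frac{L^2D(u)}\ell\geq\delta L\left[c\min(L/\ell,\ \delta L)-C\right].$$
For a small enough constant $\eta$, this is at least $\delta L$ whenever $\ell\leq\eta L$. If $\ell>\eta L$, then $u\leq\kappa/2$ and part (a) applies. As $a\geq0$ and $z\leq L$, we have $a-\nu z\geq(z/L)(a-\nu L)=zK^+/L^2$. Hence $L^2D(u)/\ell\geq K^+/2-C/\eta^2$. Both lower bounds tend to infinity.

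Suppose instead that $\delta L$ is bounded. Then $-\nu L^2\to\infty$, so the first two terms on the right of (\ref{derivative}) are non-negative, and the third is $O(\ell/L^2)$. It suffices to show that for each $r$, one of the first two terms is at least $c|\nu|\ell$.

If $g_m\geq-1$, then $|g_m|\leq\max(1,z)$. So $\E[G\mid S_r]\geq s_m\psi(g_m)/u\geq c\ell$, and the second term is large enough. If $g_m<-1$, then $q_m-q_1\geq\Psi(-1)-1/2>1/3$. Also $u\geq s_mq_m\geq\kappa/2$, so $\ell\leq C$. Moreover $\mu_m^r-\mu_1^r=\sigma_1^rg_1-\sigma_m^rg_m\geq c\sigma$, which forces $\beta\sqrt d\geq c$ by Lemma~\ref{params}(a). Thus $\delta\geq c\epsilon\geq c|\nu|$, and the first term is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{iff}]
We first relate $K$ to $K^\pm$. If $\beta\leq L^2/\sqrt d$, Lemma~\ref{params}(c) gives
$$\min(K^+,K^-)=K+O(L\delta\beta+L^2\epsilon\beta)=K+O(L^5/\sqrt d)=K+o(1).$$
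If $\beta>L^2/\sqrt d$, then $\epsilon L\leq\delta/L$. In that case Lemma~\ref{params}(b) and (c) give
\begin{equation}\label{unbalanced}
K\asymp K^+\asymp K^-\asymp\delta L.
\end{equation}
So along any subsequence, $K\to\infty$ if and only if $\min(K^+,K^-)\to\infty$, and likewise for $-\infty$.

(i) Both $K^+$ and $K^-$ tend to infinity. By Lemma~\ref{mixtures}(c) and (\ref{transfer}), all the inequalities in (\ref{lorenz}) hold with high probability.

(ii) For each $n$, choose the sign for which $K^\pm$ is smaller. By Lemma~\ref{mixtures}(a), the right side of (\ref{transfer}) at $u=1/n$ is $(K^\pm+O_{\Prob}(1))/L$. This is negative with high probability, so (\ref{lorenz}) fails at $k=1$.

(iii) Suppose $K$ does not tend to infinity. Along a subsequence, one of $K^+$ and $K^-$ is bounded above. We treat $K^+$, as the other case is symmetric. By Theorem~\ref{approx} and Lemma~\ref{mixtures}(a), there is a constant $C_1>0$ such that with probability at least $1/2$,
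$$\max_i\x_i'\leq\mu_m'+\sigma_m'L+C\sigma/L\leq\mu_m+\sigma_m(L+C_1/L).$$
Apply (\ref{moments}) to group $m$ of $A$ at $t=L+(C_1+1)/L$. Here $\E N(t)\geq c$, so
$$\Prob(N(t)>0)\geq\frac{(\E N(t))^2}{\E[N(t)^2]}\geq c.$$
Together with (\ref{linear}), this shows that $\max_i\x_i>\mu_m+\sigma_m(L+C_1/L)$ with probability bounded away from zero. By independence, $\Prob(\max_i\x_i>\max_i\x_i')$ is bounded away from zero along the subsequence. So $\Prob(\x\succeq\x')$ does not tend to one. The converse is part (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{small}]
Here $\beta\asymp1$, so (\ref{unbalanced}) gives $K\asymp\epsilon\sqrt{d\log n}$. Apply Theorem~\ref{iff}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{phases}]
By Lemma~\ref{params}, $\sigma_*'>0$ and $\delta\asymp b\sqrt d$.

(i) If $b\sqrt d\to\infty$, Lemma~\ref{mixtures}(b) shows that $D^+(u)\to\infty$ at $u=\lfloor n/2\rfloor/n$. Then (\ref{transfer}) gives $\Prob(\x'\succeq\x)\to0$.

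Now suppose $\sqrt d\,(s_l-1/m)\to hy_l$. Let $U$ be a uniformly chosen entry of $y$, independent of $G$, and define
$$Z_h=\tau_*hU+\sigma_*G,\qquad Z_h'=\tau_*'hU+\sigma_*'G.$$
By Lemma~\ref{params}(a), $\sqrt d\,(\mu_l-1)\to\tau_*hy_l$ and $\sqrt d\,\sigma_l\to\sigma_*$. Replacing these coefficients by their limits changes $T_u(\pm\sqrt d\,(X-1))$ by $o(\ell)$. Replacing the shares by $1/m$ then multiplies the expectation in the second formula of (\ref{Tdef}) by $1+o(1)$. This changes $T_u$ by $o(1)$, because under either set of shares both $T_u$ and the minimizing $t$ equal $\sigma_*z+O(1)$. The same applies to $X'$. So by (\ref{transfer}), uniformly over $u=k/n\leq1/2$,
\begin{equation}\label{limit}
\sqrt d\left[T_u(\pm\x)-T_u(\pm\x')\right]=T_u(\pm Z_h)-T_u(\pm Z_h')+o_{\Prob}(1)\,\ell.
\end{equation}

Let $H$ be the set of $h\geq0$ such that $T_u(\pm Z_h')\leq T_u(\pm Z_h)$ for both signs and all $u\leq1/2$. As both variables have mean zero, this says that $Z_h'$ is smaller than $Z_h$ in the convex order. The set $H$ contains all small $h$, since $T_u(\pm Z_h)\geq\sigma_*T_u(G)$, $\ T_u(\pm Z_h')\leq\sigma_*'T_u(G)+Ch$ and $T_u(G)\geq c$. It is bounded, since $Z_h'$ has the larger variance when $h$ is large. Let $h^*=\sup H$.

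If $h>h^*$, one of the inequalities defining $H$ fails at some $u$. Applying (\ref{limit}) with $k/n\to u$ gives $\Prob(\x'\succeq\x)\to0$.

If $h<h^*$, write $h=\rho h_1$ with $h_1\in H$ and $0\leq\rho<1$. Multiply $Z_{h_1}$ and $Z_{h_1}'$ by $\rho$, and add to each an independent centered normal variable with variance $(1-\rho^2)(\sigma_*')^2$. Both operations preserve the convex order. So $Z_h'$ is smaller in this order than
$$\tilde Z=\tau_*hU+\tilde\sigma G,\qquad\text{where }\tilde\sigma^2=\rho^2\sigma_*^2+(1-\rho^2)(\sigma_*')^2<\sigma_*^2.$$
Let $S$ be the event that $\tilde Z$ is in its top fraction $u$. Given $U$, this event says that $G$ exceeds a threshold, and the smallest of these thresholds lies in $[z-C,z]$. Hence $\E[G\mid S]\geq c\psi(z)/u\geq c\ell$, and
$$T_u(Z_h)\geq\E[Z_h\mid S]=T_u(\tilde Z)+(\sigma_*-\tilde\sigma)\E[G\mid S]\geq T_u(Z_h')+c\ell.$$
The same bound holds for the lower tail. By (\ref{limit}), $\Prob(\x'\succeq\x)\to1$.

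Finally let $y=(-1,1)$, and put $F(t)=\E|Z_h-t|-\E|Z_h'-t|$. Then $h\in H$ if and only if $F\geq0$ everywhere. We claim that $F(0)\geq0$ is enough. The function $F$ is the convolution of the density of $\sigma_*'G$ with
$$F_0(t)=\E\left|\tau_*hU+\sqrt{\sigma_*^2-(\sigma_*')^2}\;G-t\right|-\max(|t|,\tau_*'h).$$
The function $F_0$ is even, non-decreasing on $[0,\tau_*'h]$ and non-negative on $[\tau_*'h,\infty)$. So for some $t_0\geq0$, we have $F_0(w)\leq0$ when $|w|<t_0$ and $F_0(w)\geq0$ when $|w|>t_0$. Writing $v=(\sigma_*')^2$,
$$F(t)=\frac{e^{-t^2/2v}}{\sqrt{2\pi v}}\int F_0(w)\,e^{-w^2/2v}\cosh(tw/v)\,\mathrm dw\geq e^{-t^2/2v}\cosh(tt_0/v)\,F(0),$$
which proves the claim. Hence $F(0)<0$ for $h>h^*$. For $h<h^*$ we have $F(0)=T_{1/2}(Z_h)-T_{1/2}(Z_h')>0$. By continuity, $h^*$ is the unique positive solution of (\ref{hstar}).

(ii) We have $K/L^2\to(\tau_*'-\tau_*)(B-\gamma)/\sigma_*$. Apply Theorem~\ref{iff}(i) and (ii).

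(iii) By Lemma~\ref{params}, $\delta\asymp L$, $\ \nu^-\to1-\sigma_*'/\sigma_*>0$ and $a^-=(\xi+o(1))\nu^-L$. For $u\leq\kappa/2$, Lemma~\ref{mixtures}(a) therefore gives
$$D^-(u)=\nu^-(\xi L-z)+o(L).$$
For $\kappa/2<u\leq1/2$, Lemma~\ref{mixtures}(b) gives $D^-(u)\geq cL$. Since $z_{k/n}=\sqrt{2\log(n/k)}+O(1)$, we conclude that $D^-(k/n)\leq-cL$ in the first range of $k$ and $D^-(k/n)\geq cL$ in the second. The mean of the $k$ lowest relative centralities is $-T_{k/n}(-\x)$, so the result follows from (\ref{transfer}).
\end{proof}

\end{document}
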